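\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\CS}{\mathsf{CS}}
\newcommand{\one}{\mathbf{1}}

\title{Compressed Sensing with Generative Priors\\ Is No Harder than Approximate Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Provable algorithms for compressed sensing with a general generative prior rely on an almost exact projection onto the range of the generator. We show that any approximation factor is enough, if the projection routine accepts a weight for each pixel and the measurement matrix may be designed. Given a $C$-approximate routine for a $d$-layer network with $k$ latent variables, we recover an arbitrary signal with error at most $(1+\gamma)C$ times its distance to the range. The method uses $C^2kd\cdot\mathrm{poly}(\gamma^{-1}\log n)$ non-adaptive measurements, chosen without knowledge of the network weights, and polylogarithmically many projections. Among black-box methods, the error ratio $C$ is optimal, the measurement count $C^2k$ is optimal up to logarithms at constant depth, and Gaussian matrices need $\Omega(n/\log n)$ rows for every $C>1$. For families of networks closed under rescaling of their outputs, it follows that constant-factor compressed sensing and constant-factor projection are computationally equivalent.
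\end{abstract}

\section{Introduction}

\subsection{Motivation}

In compressed sensing we observe $y=Ax\in\R^m$ with $m\ll n$ and wish to estimate $x\in\R^n$. A generative prior says that $x$ is close to
\[
\cS=\{G(z):z\in\R^k\},
\]
where $G$ is a $d$-layer neural network. Bora et al.~\cite{bora} proved that $O(kd\log n)$ Gaussian measurements determine $x$ up to a constant multiple of $\dist(x,\cS)$. Their estimator solves a non-convex problem.

Shah, Hyder, Asif and Hegde~\cite{source}, extending~\cite{shah}, reduced this problem to one that involves no measurements. They showed that projected gradient descent (PGD) converges linearly, given an oracle that projects onto $\cS$ with small additive error. They also point out that this assumption may be very strong, and leave open how to relax it in general.

The assumption is stronger than it looks. If the current error is $E$, then PGD projects a point at distance about $E\sqrt{n/m}$ from $\cS$, and the squared distance must be minimized to within about $E^2$. So the oracle needs an approximation factor of $1+O(m/n)$; see~\cite{golbabaee}. A routine that always comes within one percent of the best fit gives no guarantee once the compression is high enough.

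On the other hand, approximate projection cannot be avoided. A decoder that finds a good latent code from $Ax$ also finds one from $x$. This leaves the question that we study here: \emph{if we can fit the generator approximately to a fully observed signal, can we do as well from a few measurements?}

\subsection{Contributions}

We show that the answer is yes, and we determine the price. Our oracle minimizes a weighted squared error over $\cS$ to within a factor $C^2$. This is ordinary approximate projection for the same network with its outputs rescaled.

First: we construct a random matrix with $C^2kd\cdot\mathrm{poly}(\gamma^{-1}\log n)$ rows and a decoder such that, for each $x\in\R^n$, with high probability
\[
\norm{\widehat x-x}\le(1+\gamma)\,C\,\dist(x,\cS).
\]
Thus compression costs almost nothing in approximation ratio. The network weights are arbitrary, $x$ need not lie in the range, and the number of oracle calls is $O(\gamma^{-2}\log^3n)$ even when recovery is exact. This is \textbf{Contribution I} (Theorem~\ref{thm:main}).

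Second: we deduce that constant-factor compressed sensing and constant-factor projection are equivalent in polynomial time. The guarantee also extends to phaseless measurements, with no initial estimate. This is \textbf{Contribution II}.

Third: we prove matching lower bounds, for arbitrary matrices and for decoders with exponentially many oracle calls. No ratio below $C$ is attainable with $o(n)$ measurements. At constant depth, a ratio $O(C)$ needs $C^2k$ measurements up to logarithms. Below this threshold the ratio deteriorates quickly: with $Ck$ measurements, it is not bounded by any polynomial in $C$. This is \textbf{Contribution III} (Theorems~\ref{thm:ratio} and~\ref{thm:count}).

Fourth: we show that both of our departures from~\cite{source} are needed. For every $C>1$, a decoder without weights needs $\Omega(n)$ measurements, and a decoder with weights needs $\Omega(n/\log n)$ Gaussian measurements. This is \textbf{Contribution IV} (Theorem~\ref{thm:flat}).

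\subsection{Techniques}

An approximate oracle multiplies the noise in its query by $C$, so the query must contain little noise. We scale the coordinates by independent heavy-tailed factors before sketching. A random subset of the coordinates is then seen very accurately, and we put weight only on those.

The oracle's answer may be poor on the other coordinates. It does, however, satisfy a bound on a truncated loss. If coordinate $i$ is sampled with probability proportional to $\rho_i^2$ and weighted by the inverse of this probability, then the answer $u$ has $\sum_i\min(\rho_i,|u_i-x_i|)^2$ at most about $C^2\dist(x,\cS)^2$ in expectation.

We remove the truncation by boosting. The scale $\rho_i$ is a weighted norm of the sorted past errors at coordinate $i$. Its square grows by at most the truncated loss, and it dominates all but $\log_2n$ of the past errors. Hence the coordinatewise trimmed mean of the answers has small untruncated error. The scale depends on the unknown $x_i$, but it is Lipschitz in $x_i$, so it can be computed accurately on the coordinates that we sample.

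For the lower bound of order $C^2k$, we build a signal from layers of increasing amplitude and decreasing size. Whatever the matrix, each layer obscures nearly all coordinates of the next one, by just enough to let the oracle ignore the signal.

\section{Background and Related Work}

\subsection{Generative priors}

The analyses of PGD in~\cite{shah,source,raj} assume an exact or additively accurate projection. Guarantees without an oracle are known for expansive networks with random weights~\cite{hand,drz}. Lei et al.~\cite{lei} give inversion algorithms for such networks and show that inversion is NP-hard in general. Some computational assumption on $G$ is therefore needed to find a latent code. Corollary~\ref{cor:equiv} identifies the weakest one.

\subsection{Approximate projections}

Additive errors were treated by Blumensath~\cite{blumensath}. Golbabaee and Davies~\cite[Theorem 2]{golbabaee} allow a factor $C$ for arbitrary sets, under a condition that becomes $C^2-1=O(m/n)$ for Gaussian matrices. Hegde, Indyk and Schmidt~\cite{his} show that model-based hard thresholding fails with a constant-factor projection, which they call a tail approximation. For structured sparsity they restore convergence with a second, ``head'' oracle; see also~\cite{giryes}. Our result needs no head oracle and applies to every set of bounded combinatorial complexity. Theorem~\ref{thm:flat} extends the obstruction found in~\cite{his,golbabaee} from particular iterations to all black-box decoders.

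\subsection{Sketching and boosting}

Assadi, Khanna and Putterman~\cite{akp} showed that for correlation clustering, a graph sketch can match the ratio of any offline algorithm. Theorem~\ref{thm:main} is a statement of the same kind for least-squares fitting over a general set, proved by a different method.

We borrow several tools. Random scaling before a CountSketch~\cite{ccf} is the precision sampling of~\cite{ako,jst}. Our initialization follows the recursive halving of~\cite{klmms,cohen}, and the leverage-score argument in Theorem~\ref{thm:count} is modeled on~\cite{cohen}. Reweighting by past errors and aggregating robustly come from boosting~\cite{freund,kegl}. Our hard generators adapt the sparse-vector network of Kamath, Karmalkar and Price~\cite{kkp}.

\section{Main Algorithms and Analysis}

We write $\norm{\cdot}$ for the Euclidean norm, and $\norm{v}_\omega^2=\sum_i\omega_iv_i^2$ for weights $\omega\ge0$. The vector $v_I$ agrees with $v$ on $I$ and is zero elsewhere. Logarithms are natural unless marked otherwise. Running time counts arithmetic operations on real numbers.

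\begin{definition}[Approximate projection]
Let $C\ge1$ and $\varepsilon\ge0$. A $(C,\varepsilon)$-oracle for $\cS$ maps $w\in\R^n$ and $\omega\in\R_{\ge0}^n$ to a point $P_G(w,\omega)\in\cS$ with
\[
\norm{P_G(w,\omega)-w}_\omega^2\le C^2\inf_{u\in\cS}\norm{u-w}_\omega^2+\varepsilon\norm{\omega}_\infty .
\]
\end{definition}

The oracle of~\cite{source} is the case $C=1$, $\omega=\one$. Our oracle may choose adversarially among admissible answers, but it learns about $A$ only through its queries.

\begin{definition}[Complexity]
A set $\cS\subseteq\R^n$ has complexity $K\ge\log n$ if, for every list of at most $2n^2$ pairs $(i,a)\in[n]\times\R$, the signs of the numbers $u_i-a$ form at most $e^K$ patterns as $u$ ranges over $\cS$.
\end{definition}

A finite set has complexity $\max(\log|\cS|,\log n)$. For networks we use the counting argument of~\cite{bora}.

\begin{lemma}\label{lem:K}
Let $G:\R^k\to\R^n$ have $d$ layers of width $n^{O(1)}$, with ReLU or leaky ReLU hidden units. Let each output unit apply an arbitrary nondecreasing function, such as $\tanh$. Then the range of $G$ has complexity $O(kd\log n)$.
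\end{lemma}
\begin{proof}
Any $N$ affine functions on $\R^k$ form at most $\sum_{j\le k}2^j\binom Nj\le(2N+1)^k$ sign patterns. Applying this layer by layer divides $\R^k$ into $n^{O(kd)}$ pieces, on each of which the inputs $p_i$ of the output units are affine. If $\varphi$ is nondecreasing, the sign of $\varphi(p_i)-a$ is determined by comparing $p_i$ with $\inf\{p:\varphi(p)\ge a\}$ and $\sup\{p:\varphi(p)\le a\}$. So each piece contributes at most $(8n^2+1)^k$ patterns.
\end{proof}

We use two standard sketches. For each fixed $v\in\R^n$, each guarantee holds with probability at least $1-n^{-10}$.
\begin{itemize}
\item CountSketch~\cite{ccf} uses $O(s\log n)$ random linear measurements of $v$. It returns $\CS_s(v)$ with $\norm{\CS_s(v)-v}_\infty\le\norm{v_{-s}}/\sqrt s$, where $v_{-s}$ is $v$ with its $s$ entries of largest magnitude removed. Sketching and decoding take $O(n\log n)$ time for $s\le n$.
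\item A random projection~\cite{jl} uses $O(\delta^{-2}\log n)$ measurements. It returns a number $\mathsf{Norm}(v)\in[\norm v,(1+\delta)\norm v]$.
\end{itemize}

\subsection{Contribution I: Recovery from approximate projections}

\subsubsection{Algorithm}

Given $C$, $K$ and $\gamma\in(0,1]$, set
\begin{gather*}
\delta=\gamma/100,\qquad b=\lceil\log_2n\rceil,\qquad T=\lceil b/\delta\rceil,\qquad M=C\sqrt T/\delta,\qquad \Lambda=(2Cn)^{3b},\\
s_0=\lceil6K\rceil,\qquad s_1=\lceil18KM^2T\delta^{-3}\log n\rceil,\qquad H=1+\lceil\delta^{-1}\log(n\Lambda)\rceil .
\end{gather*}
The decoder is Alg.~\ref{alg:main}. It computes a crude estimate and then improves it repeatedly with Alg.~\ref{alg:boost}.

Every sketch in the pseudocode is applied to a vector $D(x-h)$, where $h$ is known to the decoder and the diagonal matrix $D$ can be drawn in advance. For each such use, $A$ contains a separate block $\Phi D$ with an independent sketching matrix $\Phi$. The decoder subtracts $\Phi Dh$ from the corresponding part of $y$. Thus the measurements are non-adaptive.

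Alg.~\ref{alg:boost} collects vectors $g^1,g^2,\dots$. For $a\in\R$, let $R_1\ge\dots\ge R_t$ be the numbers $|g^1_i-a|,\dots,|g^t_i-a|$ in sorted order. The \emph{scale} of coordinate $i$ is
\begin{equation}\label{eq:rho}
\rho_i^t(a)=\Big(\frac{4\sigma^2}{n}+\sum_{q=1}^tc_qR_q^2\Big)^{1/2},\qquad c_q=\min(1,2^{q-1}/n).
\end{equation}

\begin{algorithm}[t]
\caption{\textsc{Decode}}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $y$, $A$, $P_G$; \textbf{Output:} $\widehat x$
\State Let $I_0=[n]$, and let $I_{j+1}$ keep each element of $I_j$ independently with probability $1/2$
\State $h\gets0$
\For{$j=3b-1,\dots,0$}
\State $u\gets P_G(h,\one_{I_{j+1}})$
\State $h\gets u+\CS_{s_0}((x-u)_{I_j})$
\EndFor
\State $h_0\gets h$
\For{$p=0,\dots,H-1$}
\State $N_p\gets\mathsf{Norm}(x-h_p)$; if $N_p=0$, return $h_p$
\State $h_{p+1}\gets\textsc{Boost}(h_p,N_p)$
\EndFor
\State return the $h_p$, $p<H$, with the smallest $N_p$
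\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\textsc{Boost}$(h,N)$}\label{alg:boost}
\begin{algorithmic}[1]
\State $\tau\gets\delta N/(3\sqrt K)$,\quad $\sigma\gets\tau/M$,\quad $\bar x\gets h+\CS_{s_1}(x-h)$
\For{$t=0,\dots,T-1$}
\State Let $U_1,\dots,U_n$ be fresh independent uniforms on $(0,1)$, and $D=\operatorname{diag}(U_i^{-1/2})$
\State $\tilde x\gets h+D^{-1}\CS_{s_1}(D(x-h))$, and $\tilde\rho_i\gets\rho_i^t(\tilde x_i)$ for all $i$
\State $\omega_i\gets\tau^2/\tilde\rho_i^2$ if $\tilde\rho_i\ge\tau\sqrt{U_i}$, and $\omega_i\gets0$ otherwise
\State $g^{t+1}\gets P_G(\tilde x,\omega)$, with coordinate $i$ clipped to $[\bar x_i-\sigma,\bar x_i+\sigma]$
\EndFor
\State return $h'$, where $h_i'$ is the mean of $g_i^1,\dots,g_i^T$ after removing the $b$ largest and $b$ smallest
\end{algorithmic}
\end{algorithm}

\subsubsection{Analysis}

Fix $x\in\R^n$ and $u^*\in\cS$, and put
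\[
\Delta^2=C^2\norm{x-u^*}^2+n^2\varepsilon .
\]
We assume that $n\ge100$, $M^2\le n$ and $H\le n$. Otherwise the bound on $m$ in Theorem~\ref{thm:main} exceeds $n$, and we can take $A$ to be the identity.

\begin{lemma}[Initialization]\label{lem:init}
With probability at least $1-2n^{-2}$, we have $\norm{h_0-x}\le\Lambda\Delta$.
\end{lemma}
\begin{proof}
Define deterministic numbers $E_{3b}=0$, $a_j=\Delta+2CE_{j+1}$ and $E_j=na_j$. Given $I_j$, there are at most $e^K$ sets of the form $\{i\in I_j:|u_i-x_i|>a_j\}$ with $u\in\cS$. With probability at least $1-e^K2^{-s_0}\ge1-n^{-3}$, every such set with more than $s_0$ elements meets $I_{j+1}$. Assume that this holds for all $j$, that $I_{3b}$ is empty, and that all sketches succeed. The total failure probability is at most $n^{-2}+3b(n^{-3}+n^{-10})\le2n^{-2}$.

Suppose that $\norm{(h-x)_{I_{j+1}}}\le E_{j+1}$ before step $j$, as is true initially. The oracle gives $\norm{(u-h)_{I_{j+1}}}\le\Delta+CE_{j+1}$. Hence $|u_i-x_i|\le a_j$ on $I_{j+1}$, and therefore on all but $s_0$ coordinates of $I_j$. The CountSketch then errs by at most $\sqrt n\,a_j$ in each coordinate, so $\norm{(h-x)_{I_j}}\le E_j$ after the step. Finally, $E_0=n\Delta\sum_{j<3b}(2Cn)^j\le\Lambda\Delta$.
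\end{proof}

The factor $\Lambda$ is very large because the oracle's errors compound from level to level. Boosting removes it. We begin with the properties of the scales.

\begin{lemma}[Scales]\label{lem:scale}
For $t\le T$, the function $\rho_i^t$ is $\sqrt T$-Lipschitz. If $|g_i^t-x_i|\le2\sigma$ for all $t$, then
\begin{align}
\rho_i^{t+1}(x_i)^2&\le\rho_i^t(x_i)^2+\min\big(\rho_i^t(x_i),\,|g_i^{t+1}-x_i|\big)^2,\label{eq:grow}\\
|h_i'-x_i|^2&\le\rho_i^T(x_i)^2/(T-2b).\label{eq:trim}
\end{align}
\end{lemma}
\begin{proof}
Each $R_q$ is $1$-Lipschitz in $a$, and $c_q\le1$. This gives the first claim.

Now take $a=x_i$. Let $R_q'$ be the sorted errors after inserting $r=|g_i^{t+1}-x_i|$, and set $R_{t+1}=0$. The differences $R_q'^2-R_q^2$ are nonnegative and sum to $r^2$, so the squared scale grows by at most $r^2$. Also $R_1'\le2\sigma$, $R_{q+1}'\le R_q$ and $c_{q+1}\le2c_q$. Thus $\sum_qc_qR_q'^2\le4\sigma^2/n+2\sum_qc_qR_q^2$, so the squared scale at most doubles. This proves~\eqref{eq:grow}.

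In any list of reals, an entry farthest from $x_i$ is the largest or the smallest. So the $2b$ removed values include $b$ values farthest from $x_i$. The squared errors of the other values sum to at most $\sum_{q>b}R_q^2$, and $c_q=1$ for $q>b$. Jensen's inequality gives~\eqref{eq:trim}.
\end{proof}

Consider a call of \textsc{Boost} with $E=\norm{h-x}$. Say that it is \emph{well started} if $E\le N\le(1+\delta)E$ and $\norm{\bar x-x}_\infty\le\sigma$. When $E\le N$, the choice of $s_1$ gives
\begin{equation}\label{eq:s1}
\frac{2T\log n}{\delta}\cdot\frac{E^2}{s_1}\le\sigma^2 .
\end{equation}
So a call is well started with probability at least $1-2n^{-10}$. In that case, clipping turns an oracle answer $u$ into a vector $g$ with $|g_i-x_i|\le\min(|u_i-x_i|,2\sigma)$. Define the potential
\[
\Psi_t=\sum_i\rho_i^t(x_i)^2,\qquad\Psi_0=4\sigma^2 .
\]

\begin{lemma}[One projection]\label{lem:round}
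In a well started call, conditionally on everything before round $t$,
\[
\E\,\Psi_{t+1}\le\Big(1+\frac{9\delta}{T}\Big)\Psi_t+(1+11\delta)\Delta^2+\frac{3K\tau^2}{\delta}.
\]
\end{lemma}
\begin{proof}
Write $\rho_i=\rho_i^t(x_i)$. These numbers are fixed by the conditioning, and $\rho_i^2\le4T\sigma^2\le\tau^2$. For $u\in\cS$ let
\[
r_i(u)=\min(|u_i-x_i|,2\sigma),\qquad\ell(u)=\sum_i\min(\rho_i,r_i(u))^2 .
\]
Let $\widehat u=P_G(\tilde x,\omega)$. By~\eqref{eq:grow}, $\Psi_{t+1}\le\Psi_t+\ell(\widehat u)$. We always have $\ell(\widehat u)\le\Psi_t$.

\emph{The sample.} Let $\mathcal A$ be the event that $|\tilde x_i-x_i|\le\sigma\sqrt{U_i}$ for all $i$. All $U_i$ exceed $n^{-2}$ except with probability $1/n\le\delta/T$, and $\E[U_i^{-1};U_i>n^{-2}]=2\log n$. By Markov's inequality, $\norm{D(x-h)}^2\le2T\delta^{-1}E^2\log n$ except with probability $2\delta/T$. Together with~\eqref{eq:s1} and the CountSketch guarantee, this gives $\Pr(\mathcal A^c)\le3\delta/T$.

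On $\mathcal A$, the Lipschitz property gives $|\tilde\rho_i-\rho_i|\le\sigma\sqrt{TU_i}\le\delta\tau\sqrt{U_i}$. Let $\Omega$ be the support of $\omega$, and let
\[
\Omega^-=\{i:\rho_i\ge(1+\delta)\tau\sqrt{U_i}\},\qquad\Omega^+=\{i:\rho_i\ge(1-\delta)\tau\sqrt{U_i}\}.
\]
On $\mathcal A$ we obtain
\begin{equation}\label{eq:sandwich}
\Omega^-\subseteq\Omega\subseteq\Omega^+,\qquad(1-\delta)^2\frac{\tau^2}{\rho_i^2}\le\omega_i\le(1+\delta)^2\frac{\tau^2}{\rho_i^2}\quad\text{for }i\in\Omega .
\end{equation}
The sets $\Omega^\pm$ depend only on $U$, and
\[
\Pr(i\in\Omega^-)=\frac{\rho_i^2}{(1+\delta)^2\tau^2},\qquad\Pr(i\in\Omega^+)\le\frac{\rho_i^2}{(1-\delta)^2\tau^2}.
\]

\emph{From the sample to all coordinates.} Round each $r_i(u)^2$ down to a multiple $\bar r_i^2$ of $4\sigma^2/n$. The vector $\bar r$ is determined by comparing each $u_i$ with the $2n$ numbers $x_i\pm2\sigma\sqrt{j/n}$, $j\in[n]$. So it takes at most $e^K$ values.

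For one such value, the variables $X_i=\one\{i\in\Omega^-\}\min(1,\bar r_i^2/\rho_i^2)$ are independent and lie in $[0,1]$. Their sum $X$ satisfies $\E e^{-\delta X}\le\exp(-\delta\,\E X/(1+\delta))$, because $1-e^{-\delta}\ge\delta/(1+\delta)$. Hence
\[
\E X\le(1+\delta)(X+2K/\delta)
\]
except with probability $e^{-2K}$. Let $\mathcal B$ be the event that this holds for every value of $\bar r$. Then $\Pr(\mathcal B^c)\le e^{-K}\le\delta/T$.

We have $\ell(u)\le(1+\delta)^2\tau^2\,\E X+4\sigma^2$. On $\mathcal A$, \eqref{eq:sandwich} gives $\tau^2X\le(1-\delta)^{-2}\norm{u-x}_\omega^2$. So on $\mathcal A\cap\mathcal B$,
\begin{equation}\label{eq:gen}
\ell(u)\le\frac{(1+\delta)^3}{(1-\delta)^2}\norm{u-x}_\omega^2+\frac{3K\tau^2}{\delta}\qquad\text{for all }u\in\cS .
\end{equation}

\emph{The oracle's answer.} Since $\tilde\rho_i^2\ge4\sigma^2/n$, we have $\norm\omega_\infty\le nM^2\le n^2$. Put $Y^2=C^2\norm{u^*-x}_\omega^2+n^2\varepsilon$. The oracle guarantee and the triangle inequality give $\norm{\widehat u-x}_\omega\le Y+2C\norm{\tilde x-x}_\omega$. Therefore
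\begin{equation}\label{eq:oracle}
\norm{\widehat u-x}_\omega^2\le(1+\delta)\Big(Y^2+\frac{4C^2}{\delta}\norm{\tilde x-x}_\omega^2\Big).
\end{equation}
By~\eqref{eq:sandwich}, $\E[\omega_i;\mathcal A]\le(1+\delta)^2/(1-\delta)^2$ for each $i$. Moreover, on $\mathcal A$ each $i\in\Omega$ has $\omega_i(\tilde x_i-x_i)^2\le\sigma^2$. Thus
\[
\E[Y^2;\mathcal A]\le\frac{(1+\delta)^2}{(1-\delta)^2}\Delta^2,\qquad
\E\big[\norm{\tilde x-x}_\omega^2;\mathcal A\big]\le\sigma^2\,\E|\Omega^+|\le\frac{\Psi_t}{(1-\delta)^2M^2}.
\]
Combine these bounds with~\eqref{eq:gen} and~\eqref{eq:oracle}. Since $M^2=C^2T/\delta^2$ and $\delta\le1/100$, we get
\[
\E[\ell(\widehat u);\mathcal A\cap\mathcal B]\le(1+11\delta)\Delta^2+\frac{5\delta}{T}\Psi_t+\frac{3K\tau^2}{\delta}.
\]
The complement of $\mathcal A\cap\mathcal B$ contributes at most $4\delta\Psi_t/T$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
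For all $C\ge1$, $K\ge\log n$ and $\gamma\in(0,1]$, there are a random matrix $A$ with
\[
m=O(C^2K\gamma^{-9}\log^7n)
\]
rows and a decoder with the following property. For every set $\cS$ of complexity $K$, every $(C,\varepsilon)$-oracle for $\cS$ and every $x\in\R^n$, with probability at least $1-1/n$,
\[
\norm{\widehat x-x}\le(1+\gamma)\sqrt{C^2\dist(x,\cS)^2+n^2\varepsilon}.
\]
The decoder makes $O(\gamma^{-2}\log^3n)$ oracle calls and $n\cdot\mathrm{poly}(\gamma^{-1}\log n)$ other operations.
\end{theorem}
\begin{proof}
Consider a well started call of \textsc{Boost}. Iterating Lemma~\ref{lem:round} gives
\[
\E\,\Psi_T\le e^{9\delta}\big(4\sigma^2+T(1+11\delta)\Delta^2+3TK\tau^2/\delta\big).
\]
By~\eqref{eq:trim} and $T-2b\ge(1-2\delta)T$,
\[
\E\norm{h'-x}^2\le(1+25\delta)\Delta^2+4K\tau^2/\delta\le(1+25\delta)\Delta^2+\delta E^2 .
\]
If $E^2>(1+30\delta)\Delta^2$, the right side is at most $(1-2\delta)E^2$.

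Condition on a successful initialization, and let $e_p=\norm{h_p-x}$. If $\Delta=0$, then $h_0=x$ and the decoder returns it. Otherwise, let $\mathcal F_p$ be the event that for every $q<p$, call $q$ is well started and $e_q^2>(1+30\delta)\Delta^2$. By induction,
\[
\E[e_p^2;\mathcal F_p]\le(1-2\delta)^p\Lambda^2\Delta^2 .
\]
Markov's inequality gives $\Pr(\mathcal F_H)\le(1-2\delta)^{H-1}\Lambda^2\le n^{-2}$. All calls are well started except with probability $2Hn^{-10}$. So, with overall probability at least $1-4n^{-2}$, some $p<H$ has $e_p^2\le(1+30\delta)\Delta^2$ and all the $N_p$ are accurate. The output then has error at most $(1+\delta)\sqrt{1+30\delta}\,\Delta\le(1+\gamma)\Delta$.

This holds for each $u^*\in\cS$. As $\norm{x-u^*}$ decreases to $\dist(x,\cS)$, the events $\{\norm{\widehat x-x}\le(1+\gamma)\Delta\}$ are nested, which gives the stated bound.

Finally, $H=O(\gamma^{-1}\log^2n)$, $T=O(\gamma^{-1}\log n)$ and $s_1=O(C^2K\gamma^{-7}\log^3n)$. The matrix has $O(HTs_1\log n)$ rows, and there are at most $3b+HT$ oracle calls. Each step outside the oracle takes $n\cdot\mathrm{poly}(\gamma^{-1}\log n)$ time.
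\end{proof}

By Lemma~\ref{lem:K}, generative networks need $m=O(C^2kd\,\gamma^{-9}\log^8n)$ measurements.

\subsection{Contribution II: Equivalence with projection, and phase retrieval}

Rescaling the outputs of a network as in Lemma~\ref{lem:K} by nonnegative numbers gives another such network. We can therefore state a consequence that does not mention weights.

\begin{corollary}\label{cor:equiv}
Let $\mathcal G$ be a family of networks as in Lemma~\ref{lem:K} that is closed under such rescaling. The following are equivalent.
\begin{enumerate}
\item[(i)] A randomized polynomial-time algorithm, given $G\in\mathcal G$ and $x$, finds $z$ with $\norm{G(z)-x}=O(\dist(x,\cS))$ with probability at least $1/2$.
\item[(ii)] The same is possible given only $G$, $A$ and $Ax$, where $A$ is an efficiently samplable random matrix with $kd\cdot\mathrm{polylog}\,n$ rows.
\end{enumerate}
\end{corollary}
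\begin{proof}
Given (ii) and $x$, sample $A$ and compute $Ax$. This gives (i).

Given (i), answer a query $(w,\omega)$ by running the algorithm on the network $\operatorname{diag}(\sqrt\omega)G$ and the point $\operatorname{diag}(\sqrt\omega)w$. Keep the best of $O(\log n)$ runs. With high probability, all answers are those of a $(C,0)$-oracle for some constant $C$. Apply Theorem~\ref{thm:main} with $\gamma=1$, and return the latent code of $P_G(\widehat x,\one)$. Its error is at most $(2C^2+3C)\dist(x,\cS)$.
\end{proof}

Since we design the measurements, phaseless observations can be handled by the usual polarization identity, as in~\cite{abfm}.

\begin{corollary}
With $O(m)$ designed measurements of the form $|\langle a,x\rangle|$, the guarantee of Theorem~\ref{thm:main} holds for $\min(\norm{\widehat x-x},\norm{\widehat x+x})$.
\end{corollary}
\begin{proof}
The set $\cS\cup-\cS$ has complexity $K+\log2$, and two oracle calls give an oracle for it. Let $a_i$ be the rows of the matrix $A$ for this set, and let $a_0$ be an independent Gaussian vector. Almost surely, $\langle a_0,x\rangle=0$ only if $x=0$. Otherwise, with $\xi=\operatorname{sign}\langle a_0,x\rangle$,
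\[
\langle a_i,\xi x\rangle=\frac{|\langle a_i+a_0,x\rangle|^2-|\langle a_i,x\rangle|^2-|\langle a_0,x\rangle|^2}{2|\langle a_0,x\rangle|}.
\]
Apply Theorem~\ref{thm:main} to the signal $\xi x$, which is independent of $A$.
\end{proof}

\subsection{Contribution III: Matching lower bounds}

\subsubsection{Hard instances}

Assume $n\ge2k$. For $u\in\R^n$, let $\cS_u$ be the union of the $2k$-sparse vectors and the ray $\{\lambda u:\lambda\ge0\}$. This is the range of a ReLU network with $4k+1$ inputs and two hidden layers of width $O(kn)$. Indeed, take inputs $a$ and $p_j,q_j$ for $j\in[2k]$, and set
\[
f_{j,h}=\big(\min(q_j,-a)-|p_j-2hq_j|\big)_+,\qquad G=a_+u+\sum_{j=1}^{2k}\sum_{i=1}^n(f_{j,i}-f_{j,n+i})e_i ,
\]
where the $e_i$ are the standard basis vectors. If $a>0$, all $f_{j,h}$ vanish. Otherwise, for each $j$ at most one $f_{j,h}$ is nonzero, and its index and value can be chosen freely when $-a$ is large.

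\begin{definition}[Scheme]
Fix $C$, $k$ and $n$. An $(m,Q,\alpha)$-scheme consists of a random matrix $A\in\R^{m\times n}$ and a randomized decoder that receives $A$ and $Ax$ and makes at most $Q$ oracle calls. For every $u$, every $(C,0)$-oracle for $\cS_u$ and every $x$, it must achieve $\norm{\widehat x-x}\le\alpha\dist(x,\cS_u)$ with probability at least $1/2$.
\end{definition}

There is no limit on the decoder's running time. Theorem~\ref{thm:main} gives a scheme with $\alpha=(1+\gamma)C$ and $m=C^2k\cdot\mathrm{poly}(\gamma^{-1}\log n)$.

The \emph{sparse answer} to a query $(w,\omega)$ is a $2k$-sparse vector closest to $w$ in $\norm\cdot_\omega$, with ties broken by a fixed rule. Our oracle returns the sparse answer whenever it is admissible, and an exact projection otherwise. The \emph{blind run} of a decoder is its run when every query receives the sparse answer. Its queries and output depend only on $A$, $Ax$ and the decoder's coins. If all these answers are admissible, the true run equals the blind run. In each proof below we draw $(u,x)$ at random, independently of $A$, and condition on $A$ and the coins.

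The next lemma gives a test for admissibility. Let $u$ be supported on $I$. Fix $V\subseteq I$ with $|V|\le k\le|I\setminus V|$, and positive numbers $v_i$ for $i\in I$. Given a query $(w,\omega)$, let $t$ be the $k$-th largest of the numbers $\omega_iv_i$, $i\in I\setminus V$. If $t=0$, a sparse vector matches $w$ on all weighted coordinates of $I$, so the sparse answer is admissible. Otherwise define, for $i\in I\setminus V$,
\[
\beta_i=\min(1,\omega_iv_i/t),\qquad\bar u_i=u_i/\sqrt{v_i},\qquad\bar w_i=w_i/\sqrt{v_i}.
\]
Note that $W=\sum_i\beta_i\ge k$.

\begin{lemma}\label{lem:hide}
The sparse answer is admissible if
\begin{equation}\label{eq:hide}
\min_{\lambda\in\R}\norm{\bar u-\lambda\bar w}_\beta\ge\norm{\bar u}_\beta/C .
\end{equation}
\end{lemma}
\begin{proof}
Let $Z=\sum_{i\notin I}\omega_iw_i^2$. Keep $w$ on $V$ and on the $k$ coordinates of $I\setminus V$ with the largest $\omega_iv_i$. This sparse vector has squared error at most $Z+t\norm{\bar w}_\beta^2$. The point $\lambda u$ has squared error at least $Z+t\norm{\bar w-\lambda\bar u}_\beta^2$. By~\eqref{eq:hide}, either one of $\bar u,\bar w$ has $\beta$-norm zero, or the sine of the angle between them is at least $1/C$. In both cases $\norm{\bar w-\lambda\bar u}_\beta\ge\norm{\bar w}_\beta/C$ for all $\lambda$.
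\end{proof}

Except in Theorem~\ref{thm:count}, we take $I=[n]$, $V=\emptyset$ and $v_i=1$, and we use the following estimate.

\begin{lemma}\label{lem:gauss}
Let $a,a'>0$ with $a/a'>C^{-2}$. There is $c>0$, depending only on $a$, $a'$ and $C$, such that the following holds for $k\ge1/c$. Fix a query. Let $u\sim N(\mu,\Sigma)$, where $\norm\Sigma_{\mathrm{op}}\le1$, $\sum_i\beta_i\Sigma_{ii}\ge aW$ and $\E\norm u_\beta^2\le a'W$. Then~\eqref{eq:hide} fails with probability at most $e^{-ck}$.
\end{lemma}
\begin{proof}
The left side of~\eqref{eq:hide} is $f=\norm{P\operatorname{diag}(\sqrt\beta)u}$, where $P$ is an orthogonal projector of corank at most one. So $\E f^2\ge aW-1$. Both $f$ and $\norm u_\beta$ are $1$-Lipschitz functions of a standard Gaussian vector. Such a function has variance at most $1$, and it deviates from its mean by $r$ with probability at most $2e^{-r^2/2}$~\cite{blm}. Thus $\E f\ge\sqrt{aW-2}$, while $\E\norm u_\beta\le\sqrt{a'W}$. Take $r$ to be a small multiple of $\sqrt W$.
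\end{proof}

\subsubsection{The approximation ratio}

\begin{theorem}\label{thm:ratio}
For every $1<\alpha<C$ there is $c>0$ such that no $(m,Q,\alpha)$-scheme exists with $k\ge1/c$, $m\le cn$ and $Q\le e^{ck}$.
\end{theorem}
\begin{proof}
Choose an acute angle $\theta$ with $1/C<\sin\theta<1/\alpha$, and $\zeta>0$ with $1-3\zeta>\alpha(\sin\theta+3\zeta)$. Let $s$ be uniform on $\{\pm1\}^n$ and let $g,g'$ be standard Gaussian vectors, all independent. Put
\[
u=s\cos\theta+g\sin\theta,\qquad x=s+\zeta g'.
\]
The blind run is independent of $g$. Condition on $s$ and $g'$, and apply Lemma~\ref{lem:gauss} with $a=\sin^2\theta$ and $a'=1$ to each of its queries. For small $c$, the true run equals the blind run with probability at least $0.9$.

With probability at least $0.9$, we also have $\norm{g'}\le2\sqrt n$ and
\[
\dist(x,\cS_u)\le\norm{x-u\cos\theta}\le(\sin\theta+3\zeta)\sqrt n .
\]

Let $\widehat x$ be the output of the blind run. We may assume that $A$ has orthonormal rows. Then $Ax$ has covariance $1+\zeta^2$ times the identity, so the mutual information between $s$ and $\widehat x$ is at most $\frac m2\log(1+\zeta^{-2})$. If $s$ and $\widehat x$ were independent, the event $\langle\widehat x,s\rangle>\zeta\sqrt n\norm{\widehat x}$ would have probability at most $e^{-\zeta^2n/2}$, by Hoeffding's inequality. By data processing for relative entropy, its true probability is at most
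\[
\frac{m\log(1+\zeta^{-2})+2\log2}{\zeta^2n}\le0.1 .
\]
Outside this event, $\norm{\widehat x-s}\ge(1-\zeta)\sqrt n$. So with probability at least $0.7$, the true run has error at least $(1-3\zeta)\sqrt n>\alpha\dist(x,\cS_u)$.
\end{proof}

\subsubsection{The number of measurements}

\begin{theorem}\label{thm:count}
Let $m\ge k\ge k_0$, where $k_0$ is an absolute constant. Suppose that $\Gamma=C^2/(512\log n)\ge1$ and $Q\le e^{k/8}/(80C)$. Let $J\ge1$ be an integer, put $R=\lceil40Jm/k\rceil$, and suppose that $n\ge8mR^J$. Then every $(m,Q,\alpha)$-scheme has
\[
\alpha\ge\frac{\sqrt\Gamma}{4}\Big(\frac{\Gamma}{R}\Big)^{J/2}.
\]
\end{theorem}
\begin{proof}
Choose disjoint sets $L_0,\dots,L_J\subseteq[n]$ uniformly at random, with $|L_j|=4mR^{J-j}$. Their union $I$ has at most $8mR^J$ elements. For $i\in L_j$, let $v_i=\Gamma^{j+1}$, and draw independent $u_i\sim N(0,v_i)$ and $\eta_i\sim N(0,1)$. Both vectors vanish outside $I$. Put $x=u+\eta$.

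\emph{Most coordinates are masked.} Let $A_i$ denote column $i$ of $A$. Call $i\in L_j$, $j\ge1$, \emph{masked} if
\[
A_i=\sum_{l\in L_{j-1}}z_lA_l\quad\text{for some $z$ with }\norm z\le1 .
\]
Consider the submatrix with columns in $L_{j-1}\cup\{i\}$, and let $\Pi$ be the projector onto its row space. Then
\[
(1-\Pi_{ii})A_i=\sum_{l\ne i}\Pi_{li}A_l,\qquad\sum_{l\ne i}\Pi_{li}^2=\Pi_{ii}(1-\Pi_{ii}).
\]
So $i$ is masked if $\Pi_{ii}\le1/2$. Since $\operatorname{tr}\Pi\le m$, at most $2m$ diagonal entries exceed $1/2$. By exchangeability, a random element of $L_j$ is unmasked with probability at most $2m/|L_{j-1}|$.

Let $V$ be the set of unmasked coordinates in $L_1\cup\dots\cup L_J$. Then $\E|V|\le2mJ/R\le k/20$, so $|V|\le k$ with probability at least $0.95$. Condition on such layers. The vectors $u$, $\eta$ and $y=Ax$ are now jointly Gaussian.

\emph{Masked coordinates stay uncertain.} Order $I$ so that $L_J$ comes first and $L_0$ last, and let $\kappa=1/(1+\Gamma)$. We claim that for $i\in I\setminus V$, the conditional variance of $u_i$ given $y$ and the earlier coordinates of $u$ is at least $\kappa v_i$. Further conditioning can only decrease this variance.

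If $i\in L_0$, reveal $x$ and all other coordinates of $u$. The inverse variance of $u_i$ becomes $\Gamma^{-1}+1=1/(\kappa v_i)$. If $i\in L_j$ is masked by $z$, reveal $\eta$, all $u_l$ with $l\notin L_{j-1}\cup\{i\}$, and the numbers $u_l+z_lu_i$ for $l\in L_{j-1}$. These determine $y$ and the earlier coordinates. The inverse variance becomes $\Gamma^{-j-1}+\norm z^2\Gamma^{-j}\le1/(\kappa v_i)$. This proves the claim.

\emph{The sparse answers are admissible.} Condition on $y$ and fix a query of the blind run. We may assume $\norm{\bar w}_\beta=\sqrt W$, since~\eqref{eq:hide} is invariant under scaling $\bar w$ and is trivial if $\norm{\bar w}_\beta=0$.

For a fixed $\lambda$, let $X_i$ indicate that $|\bar u_i-\lambda\bar w_i|\ge\sqrt\kappa/2$. By the claim, $X_i=1$ with probability at least $1/2$ given the earlier coordinates. So the conditional mean of $e^{-\beta_iX_i}$ is at most $e^{-\beta_i/4}$. It follows that $\sum_i\beta_iX_i\ge W/8$, and hence
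\[
\norm{\bar u-\lambda\bar w}_\beta^2\ge\kappa W/32,
\]
except with probability $e^{-W/8}\le e^{-k/8}$.

Apply this on a grid in $[-2\sqrt{\log n},2\sqrt{\log n}]$ with spacing at most $\sqrt\kappa/10$. Since $\kappa\ge256C^{-2}\log n$, at most $4C$ points are needed. Except with probability $4Ce^{-k/8}$, every $\lambda$ in the interval then satisfies
\[
\norm{\bar u-\lambda\bar w}_\beta\ge\Big(\frac1{\sqrt{32}}-\frac1{20}\Big)\sqrt{\kappa W}\ge\frac{2\sqrt{W\log n}}{C}.
\]
With probability at least $0.95$, this holds for all $Q$ queries. Also, $\norm{\bar u}_\infty\le2\sqrt{\log n}$ with probability at least $1-2/n$. On that event $\norm{\bar u}_\beta\le2\sqrt{W\log n}$, so the minimizing $\lambda$ lies in the interval and~\eqref{eq:hide} holds. Thus the true run equals the blind run with overall probability at least $0.9-2/n$.

\emph{The blind run is inaccurate.} The vectors supported on $L_J$ that lie in the kernel of $A$ form a space of dimension at least $3m$. The component of $u$ in this space is an isotropic Gaussian of variance $\Gamma^{J+1}$. It is independent of $\eta$, of the rest of $u$, and hence of the blind output $\widehat x$. A shift can only increase its norm in distribution, so $\norm{\widehat x-x}^2>m\Gamma^{J+1}$ except with probability $e^{-\Omega(m)}$. Similarly, $\dist(x,\cS_u)^2\le\norm\eta^2\le16mR^J$ except with probability $e^{-\Omega(m)}$. For large $k_0$, all these events hold together with probability greater than $1/2$. Hence $\alpha^2\ge\Gamma^{J+1}/(16R^J)$.
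\end{proof}

We record two consequences, for $Q$ and $\Gamma$ as in the theorem.

Suppose that $n\ge C^4k$ and $\alpha=O(C)$. Then either $m>C^2k/19$, or the theorem applies with $J=1$ and gives $R=\Omega(C^2/\log^2n)$. In both cases,
\[
m=\Omega(C^2k/\log^2n).
\]
This matches Theorem~\ref{thm:main} up to logarithms.

Suppose instead that $m\le Ck$. Then for each fixed $J$, we have $\alpha\ge C^{1+J/2}/\mathrm{polylog}\,n$ once $n$ exceeds a constant times $kC^{J+1}$. So some compounding of errors, as in Lemma~\ref{lem:init}, is unavoidable below the threshold.

\subsection{Contribution IV: Weights and designed measurements are both needed}

Let $\Pi$ now denote the projector onto the row space of $A$.

\begin{theorem}\label{thm:flat}
For every $C>1$ there is $c>0$ such that the following holds. If $k\ge1/c$ and $Q\le e^{ck}$, then no $(m,Q,\alpha)$-scheme with finite $\alpha$ satisfies either of these conditions:
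\begin{enumerate}
\item[(a)] $\max_i\Pi_{ii}\le c/\log n$ with probability at least $0.9$;
\item[(b)] $m\le cn$, and every query has $\omega=\one$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $\zeta>0$ with $(1-\zeta)/(1+\zeta)>C^{-2}$, and let $c\le\zeta/10$. Let $x=u$ be a standard Gaussian vector. Given $Ax$, it is Gaussian with mean $\mu=\Pi x$ and covariance $\mathrm{Id}-\Pi$.

In case (a), condition on a matrix that satisfies the bound. Then $\norm\mu_\infty^2\le\zeta$ except with probability $2/n$. In case (b), $\beta=\one$ for every query, and $\norm\mu^2\le\zeta n$ except with probability $0.1$. In both cases, every query of the blind run satisfies
\[
\sum_i\beta_i(1-\Pi_{ii})\ge(1-\zeta)W,\qquad\E\big[\norm u_\beta^2\mid Ax\big]\le(1+\zeta)W .
\]
By Lemma~\ref{lem:gauss}, for small $c$ the true run equals the blind run, and $A$ has rank less than $n$, with overall probability at least $0.7$. On this event $\widehat x\ne x$ almost surely. But $\dist(x,\cS_u)=0$.
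\end{proof}

A Gaussian matrix has $\max_i\Pi_{ii}=O((m+\log n)/n)$ with high probability, and a subsampled Hadamard matrix has $\Pi_{ii}=m/n$. Both therefore need $\Omega(n/\log n)$ rows, even for $C=1.01$ and even for signals in the range.

\section{Discussion}

The nearly exact projection in the theory of generative priors can be replaced by a weighted approximation with any factor $C$. The factor carries over to the recovery error. It also multiplies the number of measurements by $C^2$, and no black-box method avoids either cost.

The results have several limits. We did not optimize the powers of $\log n$ and $\gamma^{-1}$, which are too large for practical use, and we report no experiments. The guarantee holds for each fixed signal. It covers arbitrary perturbations of the signal, but we have not analyzed noise added to $y$. The estimate with ratio $(1+\gamma)C$ need not lie in the range, and for an estimate in the range we obtain only $O(C^2)$. The lower bounds concern decoders that access the generator through the oracle, and they do not address the factor $d$. It remains open whether the ratio $C$ can be attained by an estimate in the range.

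\begin{thebibliography}{99}
\bibitem{bora} A. Bora, A. Jalal, E. Price and A. Dimakis. Compressed sensing using generative models. \emph{ICML}, 2017.
\bibitem{source} V. Shah, R. Hyder, M. S. Asif and C. Hegde. Provably convergent algorithms for solving inverse problems using generative models. arXiv:2105.06371, 2021.
\bibitem{shah} V. Shah and C. Hegde. Solving linear inverse problems using GAN priors: an algorithm with provable guarantees. \emph{ICASSP}, 2018.
\bibitem{golbabaee} M. Golbabaee and M. Davies. Inexact gradient projection and fast data driven compressed sensing. \emph{IEEE Trans. Inform. Theory}, 2018. arXiv:1706.00092.
\bibitem{raj} A. Raj, Y. Li and Y. Bresler. GAN-based projector for faster recovery with convergence guarantees in linear inverse problems. \emph{ICCV}, 2019.
\bibitem{hand} P. Hand and V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. \emph{COLT}, 2018.
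\bibitem{drz} C. Daskalakis, D. Rohatgi and M. Zampetakis. Constant-expansion suffices for compressed sensing with generative priors. \emph{NeurIPS}, 2020.
\bibitem{lei} Q. Lei, A. Jalal, I. Dhillon and A. Dimakis. Inverting deep generative models, one layer at a time. \emph{NeurIPS}, 2019.
\bibitem{blumensath} T. Blumensath. Sampling and reconstructing signals from a union of linear subspaces. \emph{IEEE Trans. Inform. Theory}, 2011.
\bibitem{his} C. Hegde, P. Indyk and L. Schmidt. Approximation algorithms for model-based compressive sensing. \emph{IEEE Trans. Inform. Theory}, 2015. arXiv:1406.1579.
\bibitem{giryes} R. Giryes and D. Needell. Greedy signal space methods for incoherence and beyond. \emph{Appl. Comput. Harmon. Anal.}, 2015.
\bibitem{akp} S. Assadi, S. Khanna and A. Putterman. Correlation clustering and (de)sparsification: graph sketches can match classical algorithms. \emph{STOC}, 2025.
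\bibitem{ccf} M. Charikar, K. Chen and M. Farach-Colton. Finding frequent items in data streams. \emph{Theoret. Comput. Sci.}, 2004.
\bibitem{ako} A. Andoni, R. Krauthgamer and K. Onak. Streaming algorithms via precision sampling. \emph{FOCS}, 2011.
\bibitem{jst} H. Jowhari, M. Sa\u{g}lam and G. Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. \emph{PODS}, 2011.
\bibitem{klmms} M. Kapralov, Y. T. Lee, C. Musco, C. Musco and A. Sidford. Single pass spectral sparsification in dynamic streams. \emph{FOCS}, 2014.
\bibitem{cohen} M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. \emph{ITCS}, 2015.
\bibitem{freund} Y. Freund. Boosting a weak learning algorithm by majority. \emph{Inform. and Comput.}, 1995.
\bibitem{kegl} B. K\'egl. Robust regression by boosting the median. \emph{COLT}, 2003.
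\bibitem{kkp} A. Kamath, S. Karmalkar and E. Price. Lower bounds for compressed sensing with generative models. arXiv:1912.02938, 2019.
\bibitem{jl} W. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.}, 1984.
\bibitem{abfm} B. Alexeev, A. Bandeira, M. Fickus and D. Mixon. Phase retrieval with polarization. \emph{SIAM J. Imaging Sci.}, 2014.
\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\end{thebibliography}

\end{document}
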